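# ON THE STABILITY OF OPTIMAL SOLUTIONS UNDER CONVEX INDIVIDUAL PROBABILITY CONSTRAINTS: SHARP EXPONENTS AT ALMOST EVERY LEVEL

Claude

*Autonomous unpublished manuscript*

We consider stochastic programs with a strongly convex Lipschitz objective, a compact convex decision set and convex individual probability constraints with random right-hand sides. Kaňková (1997) bounded the change of the optimal solution by the square root of the Kolmogorov distances between marginal distributions. We raise this exponent at almost every feasible vector of probability levels.

For a deterministic objective the exponent is 1, whatever the distribution. For a random objective it is 2/3, provided that the support is bounded, the objective is Lipschitz and jointly convex in the decision and each random component, and either the objective is separable or the perturbation preserves a copula with bounded density. It is 1 if the marginal densities, and the copula density where one is used, are also bounded away from zero. Examples show that these exponents are sharp. For strongly mixing samples with summable coefficients, empirical solutions converge at the rate $N^{-1/2}$ at almost every feasible level, without joint convexity or densities.

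## 1. INTRODUCTION

Let $\xi=(\xi_1,\dots,\xi_l)$ be a random vector with distribution function $F$ and marginals $F_i$, and let $E_n$ denote $n$-dimensional Euclidean space. For $X\subset E_n$ and a vector of levels $\alpha\in(0,1)^l$ we study the problem:

Find
$$\varphi(F,\alpha)=\inf\{\mathsf E_F\,g(x,\xi)\mid x\in X,\ P_{F_i}\{f_i(x)\le \xi_i\}\ge\alpha_i,\ i=1,\dots,l\}.\tag{1}$$

Its feasible set is denoted by $X_F(\alpha)$ and its solution by $x(F,\alpha)$. For a second distribution function $G$ put
$$\delta_i=\sup_{z_i}|F_i(z_i)-G_i(z_i)|,\qquad \delta=(\delta_1,\dots,\delta_l).$$

Kaňková [8, Theorems 1–3] proved that
$$|\varphi(G,\alpha)-\varphi(F,\alpha)|\le C\sum_i\delta_i,\qquad \|x(G,\alpha)-x(F,\alpha)\|^2\le C\sum_i\delta_i\tag{2}$$
in three cases: $g$ does not depend on $\xi$, $g$ is separable in the components of $\xi$, or these components are independent. Her assumptions include densities bounded below, a constraint qualification and, for the second bound, strong convexity of $g$ and quasi-convexity of the $f_i$. For empirical solutions she obtained all rates slower than $N^{-1/4}$ for independent samples, and all rates slower than $N^{-1/6}$ for $\Phi$-mixing samples [8, Theorem 5].

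The first bound in (2) already has the best possible order. This paper concerns the second.

The exponent $1/2$ recurs in the literature. It appears for recourse problems with Wasserstein metrics [2, 13] and for probability constraints with the Kolmogorov metric [5]. The marginal approach of [8] has been developed for Wasserstein metrics and heavy tails in [9]. The Lipschitz estimates known to us either measure the perturbation through derivatives of the expected objective [14, 16] or use special structure. Römisch and Schulz [14] reach Kolmogorov distances for linear recourse. Henrion and Römisch [5] treat linear-quadratic models under restrictions on the perturbed measure.

We assume that the $f_i$ are convex and that $g$ is strongly convex and Lipschitz in $x$. No smoothness, polyhedrality or constraint qualification is required. At almost every feasible level we prove the following.

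| Further assumptions (see Sections 3 and 5) | Order of the solution error |
|---|---|
| $g$ deterministic, $F$ arbitrary (Theorem 1) | $\Vert\delta\Vert$ |
| $g$ jointly convex and Lipschitz; bounded support; $g$ separable, or a common copula with bounded density (Theorem 2) | $\Vert\delta\Vert^{2/3}$ |
| the same, with densities bounded below (Theorem 3) | $\Vert\delta\Vert$ |
| strongly mixing samples with summable coefficients, $F$ arbitrary (Theorem 5) | $N^{-1/2}$ in probability |

We also bound the measure of the set of levels at which the Lipschitz constant is large. Compared with [8], we impose three restrictions: a null set of levels is excluded, the $f_i$ are convex, and in Theorems 2 and 3 the integrand is jointly convex. Section 4 shows that no exponent above $1/2$ survives the removal of any one of them.

That convex programs are well behaved for almost all data is an established idea; see [1, 3, 7], where the objective is perturbed by a generic linear function. Here the objective is fixed. For absolutely continuous marginals, the qualitative part of Theorem 1 can be deduced from Alexandrov's theorem on second derivatives of convex functions. That argument does not apply to singular marginals and gives no bound on the constants, so we use a maximal inequality instead. In Section 5 we borrow from convex M-estimation the device of averaging subgradients at the true solution [10, 11], and adapt it to a feasible set that depends on the sample.

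## 2. PROBLEM ANALYSIS

A function $h$ is called $\rho$-strongly convex if $h-\frac\rho2\|\cdot\|^2$ is convex. The following assumptions hold throughout.

**i.** $X$ is a nonempty compact convex set of diameter $D$, and $f_1,\dots,f_l$ are continuous and convex on $X$.

**ii.** $Z=\prod_i Z_i$ is a product of closed intervals, possibly unbounded, and $g$ is continuous on $X\times Z$. For each $z\in Z$, the function $g(\cdot,z)$ is $\rho$-strongly convex and $L'$-Lipschitz on $X$, where $\rho,L'>0$.

Boundedness of $X$ is in fact forced by ii. All distributions considered are carried by $Z$ and make $g(x,\cdot)$ integrable. We write $H_G(x)=\mathsf E_G\,g(x,\xi)$ and $H=H_F$. The Lebesgue measure of a set $S$ is $|S|$.

Let $h,h'$ be continuous and $\rho$-strongly convex on a compact convex set, with minimizers $x_h,x_{h'}$. Then
$$h(x)-h(x_h)\ge\frac\rho2\|x-x_h\|^2,\qquad \|x_h-x_{h'}\|\le \frac{\operatorname{Lip}(h-h')}{\rho}.\tag{3}$$
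The second inequality follows by adding the first for $h$ and for $h'$.

As in [8], introduce the quantiles and the sets
$$k_{F_i}(\beta)=\sup\{z:P_{F_i}\{\xi_i\ge z\}\ge\beta\},\qquad \mathcal K(y)=\{x\in X: f_i(x)\le y_i,\ i=1,\dots,l\}.$$
We abbreviate $k_i=k_{F_i}$ and put $k_F(\alpha)=(k_1(\alpha_1),\dots,k_l(\alpha_l))$. Each $k_i$ is nonincreasing, and
$$P_{F_i}\{\xi_i\ge k_i(\beta)\}\ge\beta\ge P_{F_i}\{\xi_i>k_i(\beta)\},\qquad X_F(\alpha)=\mathcal K(k_F(\alpha)).\tag{4}$$

Let $v(y)$ be the minimum of $H$ on $\mathcal K(y)$, with $v(y)=+\infty$ if this set is empty, and let $x^*(y)$ be the minimizer. For a nonempty closed convex $K\subset X$, let $x_K(G)$ minimize $H_G$ on $K$. Taking $K=X_G(\alpha)$ gives
$$\|x(G,\alpha)-x(F,\alpha)\|\le\|x^*(k_G(\alpha))-x^*(k_F(\alpha))\|+\|x_K(G)-x_K(F)\|.\tag{5}$$

To handle the first term we use the boxes
$$\mathcal B(\alpha,d)=\prod_i\,[k_i(\alpha_i+d_i),\,k_i(\alpha_i-d_i)],\qquad d=(d_1,\dots,d_l).$$

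**Definition 1.** Let $0\le\Lambda<\infty$, $\eta>0$ and $\alpha\in(\eta,1-\eta)^l$, and put $y^0=k_F(\alpha)$. The level $\alpha$ is *regular with constants $\Lambda,\eta$* if $v(y^0)<\infty$ and there is $p\in E_l$ such that
$$0\le v(y)-v(y^0)-\langle p,y-y^0\rangle\le\frac\rho2\Lambda^2\|d\|^2\tag{6}$$
for all $d\in[0,\eta]^l$ and $y\in\mathcal B(\alpha,d)$.

**Lemma 1.** At a regular level, $\|x^*(y)-x^*(y^0)\|\le\Lambda\|d\|$ for all $d\in[0,\eta]^l$ and $y\in\mathcal B(\alpha,d)$.

*Proof.* Put $x^0=x^*(y^0)$. By the left inequality in (6), the pair $(x^0,y^0)$ minimizes $H(x)-\langle p,y\rangle$ on the convex set
$$\mathcal C=\{(x,y): y\in\mathcal B(\alpha,(\eta,\dots,\eta)),\ x\in\mathcal K(y)\}.\tag{7}$$
Strong convexity of $H$, applied along segments issuing from $(x^0,y^0)$, gives
$$H(x)-H(x^0)-\langle p,y-y^0\rangle\ge\frac\rho2\|x-x^0\|^2\quad\text{on }\mathcal C.$$
Take $x=x^*(y)$ and use the right inequality in (6). □

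## 3. STABILITY RESULTS

We begin with the constraints. The next two assumptions make the result quantitative.

**S.** $Q=\prod_i(\alpha_i',\alpha_i'')$, where $0<\eta<\alpha_i'<\alpha_i''<1-\eta$. There are $\bar x\in X$ and $\sigma>0$ with $f_i(\bar x)\le k_i(\alpha_i''+\eta)-\sigma$ for all $i$.

**B.** Each $P_{F_i}$ is carried by a bounded interval $[a_i,b_i]$, on which it is at least $\vartheta_i>0$ times Lebesgue measure.

Under S we put $M=L'D/\sigma$ and $R_i=k_i(\alpha_i'-\eta)-k_i(\alpha_i''+\eta)$.

**Proposition 1.** Let S hold. There is a Borel function $\Lambda:Q\to[0,\infty]$ such that each $\alpha\in Q$ with $\Lambda(\alpha)<\infty$ is regular with constants $\Lambda(\alpha),\eta$, and
$$|\{\Lambda>t\}|\le\frac{60}{t}\sum_i\sqrt{\frac{lMR_i}{\rho}},\qquad t>0.\tag{8}$$
If B holds as well, then
$$|\{\Lambda>t\}|\le\frac{576\,lM}{\rho\,t^2}\sum_i\frac1{\vartheta_i},\qquad t>0.\tag{9}$$

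Neither S nor B is needed for the qualitative conclusion.

**Proposition 2.** For every $F$, almost every $\alpha\in(0,1)^l$ with $X_F(\alpha)\ne\emptyset$ is regular.

We turn to the objective and introduce the following assumptions.

**A.1** The function $g$ does not depend on $z$.

**A.2** a) Each $P_{F_i}$ is carried by a bounded interval $[a_i,b_i]\subset Z_i$, $a_i<b_i$.

b) For each $i$ and all fixed $z_j\in[a_j,b_j]$, $j\neq i$, the function $g$ is convex in the pair $(x,z_i)$ on $X\times[a_i,b_i]$. It is also Lipschitz in $z_i$ there, with a constant $L_i>0$.

**A.3** One of the following holds.

a) $g(x,z)=\sum_i g_i(x,z_i)$, with each term integrable under $F_i$ and $G_i$. In this case we put $c_0=c_1=1$.

b) $F=C(F_1,\dots,F_l)$ and $G=C(G_1,\dots,G_l)$ for one copula $C$, whose density $c$ satisfies $0\le c_0\le c\le c_1<\infty$.

When A.2 and B are assumed together, their intervals are the same. Independent components correspond to $c\equiv1$, so A.3 covers both structures used in [8] for a random objective. The convexity in A.2b is that of recourse functions $\inf\{q(u):h(x,u)\le z\}$ with $q$ and the components of $h$ convex.

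**Proposition 3.** Let A.2 and A.3 hold, and let $K\subset X$ be nonempty, closed and convex. Then $\|x_K(G)-x_K(F)\|\le m_1(\delta)$, where
$$m_1(\delta)=\sum_i\left[\frac{4L'}{\rho}\,\delta_i+7\left(\frac{c_1^2L'L_i(b_i-a_i)}{\rho^2}\right)^{1/3}\delta_i^{2/3}\right].\tag{10}$$
If, in addition, B holds and $c_0>0$, then $\|x_K(G)-x_K(F)\|\le m_2(\delta)$, where
$$m_2(\delta)=\sum_i\left[\frac{4L'}{\rho}+5c_1\sqrt{\frac{L_i}{c_0\vartheta_i\rho}}\right]\delta_i.\tag{11}$$

These bounds depend neither on $K$ nor on $n$. Propositions 1–3 are proved in the Appendix.

## 4. KOLMOGOROV METRIC AND STABILITY

**Lemma 2.** If $\delta_i<\min(\alpha_i,1-\alpha_i)$ for all $i$, then $k_G(\alpha)\in\mathcal B(\alpha,\delta)$.

*Proof.* The probabilities of $\{\xi_i\ge z\}$ under $F_i$ and $G_i$ differ by at most $\delta_i$. By (4),
$$P_{G_i}\{\xi_i\ge k_i(\alpha_i+\delta_i)\}\ge\alpha_i,\qquad P_{F_i}\{\xi_i\ge k_{G_i}(\alpha_i)\}\ge\alpha_i-\delta_i.$$
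The claim follows from the definition of the quantiles. □

In Theorems 1–3, $\alpha$ is a regular level with constants $\Lambda,\eta$, and $G$ satisfies $\max_i\delta_i\le\eta$. By Proposition 2, **the theorems apply to almost every feasible level**. On a box satisfying S, one $\eta$ serves for all these levels and $\Lambda$ obeys (8), or (9) under B.

**Theorem 1.** If A.1 holds, then $X_G(\alpha)\neq\emptyset$ and
$$\|x(G,\alpha)-x(F,\alpha)\|\le\Lambda\|\delta\|.\tag{12}$$

**Theorem 2.** If A.2 and A.3 hold, then $X_G(\alpha)\neq\emptyset$ and
$$\|x(G,\alpha)-x(F,\alpha)\|\le\Lambda\|\delta\|+m_1(\delta)=O(\|\delta\|^{2/3}).\tag{13}$$

**Theorem 3.** If A.2, A.3 and B hold and $c_0>0$, then $X_G(\alpha)\neq\emptyset$ and
$$\|x(G,\alpha)-x(F,\alpha)\|\le\Lambda\|\delta\|+m_2(\delta)=O(\|\delta\|).\tag{14}$$

*Proof of Theorems 1–3.* By Lemma 2 and (6), $v(k_G(\alpha))$ is finite, so $X_G(\alpha)\neq\emptyset$. By Lemma 1, the first term in (5) is at most $\Lambda\|\delta\|$. The second term vanishes under A.1. In the other two cases it is bounded by Proposition 3. □

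Four examples, all with $l=1$, show the limits of these theorems.

**Example 1 (exceptional levels exist).** Fix $\theta\in(\frac12,1)$ and put $\kappa=(1-\theta)/(2\theta-1)$. On $X=[0,1]\times[-1,1]$ define
$$\psi(x)=\big((x_2)_+^\theta-x_1\big)_+^2+\kappa(x_2)_+^{2\theta},\qquad g(x)=\|x\|^2+\psi(x)-(5+2\kappa)x_2,\qquad f_1(x)=x_2.$$
The function $\psi$ is continuously differentiable. Where $x_2>0$ and $x_1<x_2^\theta$, its second derivatives are
$$\psi_{11}=2,\qquad\psi_{12}=-2\theta x_2^{\theta-1},\qquad\psi_{22}=2\theta^2x_2^{2\theta-2}+2\theta(1-\theta)x_1x_2^{\theta-2},$$
so its Hessian is positive semidefinite. Elsewhere $\psi=\kappa(x_2)_+^{2\theta}$. Hence $\psi$ is convex. Since $\psi_2\le2+2\kappa$, the function $g$ decreases in $x_2$. Therefore $x^*(y)=(y_+^\theta/2,\,y)$ for $|y|\le1$.

Let $F$ be uniform on $[-1,1]$ and $G(z)=F(z-2\delta)$. At $\alpha=\frac12$ the solution moves by at least $(2\delta)^\theta/2$. Thus no exponent above $1/2$ holds at all levels for all such problems, even with a linear constraint.

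At $\alpha=\frac12+s$ with small $s>0$, the choice $\delta=2s$ forces $\Lambda(\alpha)\ge(2s)^{\theta-1}/2$. Letting $\theta\downarrow\frac12$ shows that $t^{-2}$ in (9) cannot be replaced by a faster power.

The power in (8) is also optimal. Take $F$ uniform on $[-1,-\frac12]\cup[\frac12,1]$, and let $G$ mix $F$ with an atom of weight $2s$ at $1$. At $\alpha=\frac12+s$ the quantile moves by at least $1$, so $\Lambda(\alpha)\ge1/(2s)$.

The next two examples use the function
$$\chi(u,y)=\sum_{j\ge1}j^{-2}2^{-j}\sin(2^{j/2}u)\cos(2^jy).$$
Termwise estimates give $|\chi|<1$, $|\chi_u|<1$, $|\chi_{uu}|<2$ and $|\chi_y|<2$. By Lemma A.4, no function $\chi_u(u_0,\cdot)$ satisfies a Hölder condition of order above $1/2$ at any point.

**Example 2 (quasi-convex constraints do not suffice).** Let $X=[-1,1]\times[-10,10]$ and $g(x)=x_1^2+(x_2-15)^2$. Let $F$ be uniform on $[0,1]$. Define $f_1(x)$ as the unique $y$ satisfying
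$$3y-\chi(x_1,y)=x_2+x_1^2.$$
The sublevel sets $\{x_2+x_1^2+\chi(x_1,y)\le3y\}$ of $f_1$ are convex, and $\partial f_1/\partial x_2\ge1/5$. The problem therefore satisfies the assumptions of [8, Theorem 1], with the constraint qualification i.3 of that paper.

For $y\in(0,1)$ the solution lies on the curve $x_2=3y-x_1^2-\chi(x_1,y)$. The derivative of $g$ along this curve is $2x_1+2(15-x_2)(2x_1+\chi_u)$, which has the sign of $x_1$ at $x_1=\pm1$. Hence the solution satisfies
$$\chi_u(x_1,y)=-2x_1-\frac{x_1}{15-x_2}.$$
Suppose that $x^*(\cdot)$ were Hölder of order $\theta>1/2$ at $y_0$. This identity and $|\chi_{uu}|<2$ would give the same property to $\chi_u(x_1^*(y_0),\cdot)$, which is impossible. Translations of $F$ now show that every exponent above $1/2$ fails at every level.

**Example 3 (convexity in $x$ alone does not suffice).** Let $X=[-1,1]$, $f_1\equiv-1$ and $g(x,z)=2x^2+\chi(x,z)$. Let $F$ be uniform on $[0,2\pi]$. All assumptions of Theorem 3 hold except joint convexity, and $x(F,\alpha)=0$.

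Let $G$ have density $(1+\cos 2^jz)/(2\pi)$ on $[0,2\pi]$. Then $\delta=2^{-j}/(2\pi)$ and
$$H_G(x)=2x^2+\tfrac12j^{-2}2^{-j}\sin(2^{j/2}x).$$
Since $0<H_G''\le5$, we get $|x(G,\alpha)|\ge j^{-2}2^{-j/2}/10$. Again every exponent above $1/2$ fails at every level.

**Example 4 (the exponent 2/3).** Let $X=[-1,1]$, $Z=[0,1]$ and $f_1\equiv-1$. For an integer $m\ge1$ put $t_j=j/(2m)$, $j=1,\dots,2m$, and
$$g(x,z)=\tfrac12x^2+\max_j\{2t_jz-t_j^2+(-1)^jx\}.$$
Assumption A.2 holds, with $\rho=1$ and $L'=L_1=2$ for every $m$. For $|x|\le1/(8m^2)$ we have $g(x,t_j)=\frac12x^2+t_j^2+(-1)^jx$.

Let $F$ be uniform on the points $t_j$, so that $x(F,\alpha)=0$. Obtain $G$ by moving the mass $\delta=1/(32m^3)$ from each $t_{2j}$ to $t_{2j-1}$. The Kolmogorov distance is $\delta$, and
$$x(G,\alpha)=2m\delta=\frac1{16m^2}\ge\frac12\,\delta^{2/3}.$$
Thus $2/3$ in (10) and (13) cannot be increased with constants that depend only on the parameters appearing there.

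## 5. APPLICATION TO ESTIMATES

Sampling errors behave better than the worst perturbations of the same Kolmogorov size. In this section none of A.1–A.3 or B is assumed.

**Theorem 4.** Let $\alpha$ be regular with constants $\Lambda,\eta$. Let $G$ be a random distribution function such that, for some $\varepsilon>0$ and every bounded Borel function $\kappa$ on $Z$,
$$\mathsf E\Big|\int\kappa\,\mathrm d(G-F)\Big|^2\le\varepsilon^2\sup|\kappa|^2.\tag{15}$$
Put $L''=L'+\rho D$ and let $0<t\le\eta/\varepsilon$. Outside an event of probability at most $(2l+n+2^l)/t^2$, the set $X_G(\alpha)$ is nonempty and
$$\|x(G,\alpha)-x(F,\alpha)\|\le\Big(\frac{2L''}\rho+\sqrt l\,\Lambda\Big)t\varepsilon.\tag{16}$$

*Proof.* Put $x^0=x(F,\alpha)$, $y^0=k_F(\alpha)$, $\tau=t\varepsilon$ and $\mathcal B=\mathcal B(\alpha,(\tau,\dots,\tau))$.

*Step 1: subgradients.* The function $g(x,z)-\frac\rho2\|x-x^0\|^2$ is convex and $L''$-Lipschitz in $x\in X$. Its infimal convolution with $L''\|\cdot\|$ extends it to a function $\gamma(x,z)$ with the same properties on $E_n$. The pair $(x^0,y^0)$ minimizes $H(x)-\langle p,y\rangle$ on the set (7). By the subdifferential sum rule, there is a subgradient $\bar s$ of $\mathsf E_F\gamma(\cdot,\xi)$ at $x^0$ with
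$$\langle\bar s,x-x^0\rangle\ge\langle p,y-y^0\rangle\quad\text{for }(x,y)\in\mathcal C.\tag{17}$$

For an integrable, finite convex integrand, every subgradient of the expectation is the expectation of a measurable selection of subgradients [12]. Hence $\bar s=\mathsf E_Fs(\xi)$ with $s(z)\in\partial_x\gamma(x^0,z)$ almost surely. Using the subgradient of least norm on the exceptional null set, we may take $s$ Borel and a selection for all $z$. Then $\|s\|\le L''$ and
$$g(x,z)\ge g(x^0,z)+\langle s(z),x-x^0\rangle+\tfrac\rho2\|x-x^0\|^2\quad\text{on }X\times Z.\tag{18}$$

*Step 2: the good event.* Let $y^\nu$, $\nu=1,\dots,2^l$, be the vertices of $\mathcal B$, and let $x^\nu=x^*(y^\nu)$. These points are not random. By Lemma 1, the functions $\kappa_\nu=g(x^\nu,\cdot)-g(x^0,\cdot)$ are bounded by $L'\sqrt l\Lambda\tau$.

Apply (15) and Chebyshev's inequality to the $\kappa_\nu$, to the coordinates of $s$, and to the indicators of $\{z_i\ge k_i(\alpha_i+\tau)\}$ and $\{z_i>k_i(\alpha_i-\tau)\}$. Using (4), we find that outside an event of the stated probability
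$$y:=k_G(\alpha)\in\mathcal B,\qquad\Big\|\int s\,\mathrm d(G-F)\Big\|\le L''\tau,\qquad\max_\nu\Big|\int\kappa_\nu\,\mathrm d(G-F)\Big|\le L'\sqrt l\Lambda\tau^2.$$

*Step 3: comparison.* Write $y=\sum_\nu w_\nu y^\nu$ as a convex combination. Then $\sum_\nu w_\nu x^\nu\in\mathcal K(y)$, so $\hat x=x(G,\alpha)$ exists. Convexity of $H_G$ and (6) give
$$H_G(\hat x)-H_G(x^0)\le\sum_\nu w_\nu\big[H_G(x^\nu)-H_G(x^0)\big]\le\langle p,y-y^0\rangle+\Big(\frac\rho2l\Lambda^2+L'\sqrt l\Lambda\Big)\tau^2.$$
With $r=\|\hat x-x^0\|$, relations (17) and (18) give
$$H_G(\hat x)-H_G(x^0)\ge\langle p,y-y^0\rangle-L''\tau r+\frac\rho2r^2.$$
The terms containing $p$ cancel. Since $L'\le L''$, we obtain $(r-L''\tau/\rho)^2\le(L''/\rho+\sqrt l\Lambda)^2\tau^2$, which proves (16). □

The strong mixing coefficient $a(k)$ of a strictly stationary sequence is the supremum of $|P(A\cap B)-P(A)P(B)|$. Here $A$ is determined by the terms with indices at most $0$, and $B$ by those with indices at least $k$. The independent, $m$-dependent, absolutely regular and $\Phi$-mixing sequences admitted in [8, Theorem 5] all satisfy $\sum_k a(k)<\infty$.

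**Theorem 5.** Let $F^N$ be obtained in one of the following ways.

1. $F^N$ is the empirical distribution function of $N$ consecutive terms of a strictly stationary sequence with law $F$ and $\sum_k a(k)<\infty$.
2. The components of $\xi$ are independent, or $g$ is separable as in A.3a. There are $l$ mutually independent, strictly stationary sequences with laws $F_i$ and summable strong mixing coefficients. $F^N$ is the product of their empirical distribution functions, based on $N_i$ consecutive terms, and $N=\min_i N_i$.

Then for almost every $\alpha$ with $X_F(\alpha)\ne\emptyset$ there is $C(\alpha)<\infty$ such that
$$\limsup_{N\to\infty}P\big\{\sqrt N\,\|x(F^N,\alpha)-x(F,\alpha)\|>t\big\}\le\frac{C(\alpha)}{t^2},\qquad t>0.\tag{19}$$
An infeasible sample problem is counted as an infinite error.

*Proof.* By Ibragimov's inequality [6], two variables bounded by $1$ and separated by the lag $k$ have covariance at most $4a(k)$ in absolute value. In case 1, therefore, (15) holds with $\varepsilon^2=(1+8\sum_k a(k))/N$.

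In case 2 we may assume that $F$ is a product, since for separable $g$ the problem depends only on the marginals. Replacing the factors one at a time gives
$$\int\kappa\,\mathrm d(F^N-F)=\sum_i\int\kappa_i\,\mathrm d(F_i^{N_i}-F_i),$$
where $|\kappa_i|\le\sup|\kappa|$ and $\kappa_i$ depends only on the sequences with indices below $i$. Condition on those sequences and use the bound from case 1. Minkowski's inequality then gives (15) with $\varepsilon=O(N^{-1/2})$.

In both cases Proposition 2 and Theorem 4 finish the proof. □

The rate in (19) is exact. In Example 1 with $F$ uniform on $[-1,1]$, the second coordinate of the empirical solution is a sample quantile, whose error under independent sampling has order $N^{-1/2}$. At $\alpha=\frac12$ the first coordinate has an error of order $N^{-\theta/2}$ with probability bounded away from zero. Hence the exceptional levels cannot be removed from Theorem 5 either.

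## 6. CONCLUSION

Under the assumptions of [8], the exponent $1/2$ in (2) cannot be increased. For convex constraints, however, the constraint part of the error is Lipschitz at almost every feasible level, for every distribution. Under A.2 and A.3 the objective contributes the sharp exponent $2/3$, or the exponent $1$ when the densities are bounded below. Empirical solutions attain the rate $N^{-1/2}$ at almost every feasible level without these additional assumptions. Joint probability constraints are not covered, because their feasible sets are not described by marginal quantiles.

## APPENDIX

We prove Propositions 1–3 and the property of $\chi$ used in Section 4.

**Lemma A.1.** Let $k$ be a nonincreasing real function on $[\alpha'-\eta,\alpha''+\eta]$ with total decrease $R$. Let $\mu$ be a Borel measure on $E_1$ of mass at most $M$. For $\beta\in(\alpha',\alpha'')$ put $r(\beta,d)=k(\beta-d)-k(\beta+d)$ and
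$$T(\beta)=\sup_{0<d\le\eta}\frac{r(\beta,d)}{d^2}\,\mu\big([k(\beta)-l\,r(\beta,d),\ k(\beta)+l\,r(\beta,d)]\big).$$
Then $|\{T>\tau^2\}|\le24\sqrt{3lMR}/\tau$ for $\tau>0$. If $k$ is $\vartheta^{-1}$-Lipschitz, then also $|\{T>\tau^2\}|\le288\,lM/(\vartheta\tau^2)$.

*Proof.* The factors other than $d^{-2}$ are nondecreasing in $d$. The supremum may therefore be restricted to rational $d$ and $d=\eta$, so $T$ is Borel.

We use two standard facts [15, Chapter 7]. The maximal function $\mu^*(y)=\sup_{s>0}\mu([y-s,y+s])/(2s)$ satisfies $|\{\mu^*>s\}|\le3M/s$. Every finite family of open intervals has a disjoint subfamily whose threefold enlargements cover its union.

Let $S\subset\{T>\tau^2\}$ be compact. By the covering fact, there are finitely many disjoint intervals $(\beta_j-d_j,\beta_j+d_j)$ such that $|S|\le6\sum_jd_j$ and, with $r_j=r(\beta_j,d_j)$,
$$\tau^2d_j^2<r_j\,\mu([k(\beta_j)-lr_j,\,k(\beta_j)+lr_j]).$$
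In particular $r_j>0$. The intervals $J_j=(k(\beta_j+d_j),k(\beta_j-d_j))$ are disjoint, and their union $J$ has measure at most $R$.

For $y\in J_j$, the interval appearing under $\mu$ lies in $[y-2lr_j,y+2lr_j]$. Consequently
$$\tau^2d_j^2<4l\,r_j^2\,\mu^*(y),\qquad y\in J_j.\tag{20}$$
Take square roots, average over $J_j$ and sum over $j$. Kolmogorov's argument for weak-type bounds gives
$$\tau\sum_jd_j\le2\sqrt l\int_J\sqrt{\mu^*}\le2\sqrt l\int_0^\infty\min\Big(|J|,\frac{3M}{s^2}\Big)\mathrm ds=4\sqrt{3lM|J|}.$$
Thus $|S|\le24\sqrt{3lM|J|}/\tau$, and the first claim follows.

In the Lipschitz case $d_j\ge\vartheta r_j/2$. Then (20) gives $\mu^*>\tau^2\vartheta^2/(16l)$ on $J$, whence $|J|\le48\,lM/(\tau\vartheta)^2$. This yields the second claim. □

*Proof of Proposition 1.* Define
$$V(y)=\min_{x\in X}\Big\{H(x)+M\max_i(f_i(x)-y_i)_+\Big\},\qquad y\in E_l.$$
This function is finite and convex. It is nonincreasing and $M$-Lipschitz in each coordinate, and $V\le v$.

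Suppose that $y_i\ge f_i(\bar x)+\sigma$ for all $i$. For $x\in X$ put $s=\max_i(f_i(x)-y_i)_+$. The point $(\sigma x+s\bar x)/(\sigma+s)$ belongs to $\mathcal K(y)$ and lies within $sD/\sigma$ of $x$. Hence $v(y)\le H(x)+Ms$, and so $V(y)=v(y)$. By S, this holds on every $\mathcal B(\alpha,d)$ with $\alpha\in Q$ and $d\in[0,\eta]^l$.

Fix $\alpha\in Q$, put $y^0=k_F(\alpha)$ and choose $p\in\partial V(y^0)$. The function
$$W(h)=V(y^0+h)-V(y^0)-\langle p,h\rangle$$
is nonnegative and convex. Let $\mu_i$ be the second-derivative measure of $V$ as a function of its $i$th coordinate, the other coordinates being fixed at $y^0_j$. Its mass is at most $M$, and it does not depend on $\alpha_i$. With $e_i$ the coordinate vectors, convexity gives
$$W(h)\le\frac1l\sum_iW(lh_ie_i)\le\sum_i|h_i|\,\mu_i\big([y_i^0-l|h_i|,\,y_i^0+l|h_i|]\big).$$

Let $T_i(\alpha)$ be the function of Lemma A.1 formed from $k_i$ and $\mu_i$, evaluated at $\alpha_i$. It is Borel in $\alpha$, since the one-sided partial derivatives of $V$ are Borel. Put $\Lambda^2=(2/\rho)\max_iT_i$. If $\Lambda(\alpha)<\infty$ and $y^0+h\in\mathcal B(\alpha,d)$, the last display gives
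$$W(h)\le\sum_iT_i(\alpha)d_i^2\le\frac\rho2\Lambda(\alpha)^2\|d\|^2.$$
This is (6).

Apply Lemma A.1 to $T_i$ in the variable $\alpha_i$, with $\tau^2=\rho t^2/2$. Integrate over the other variables and sum over $i$. Since $24\sqrt6<60$, we obtain (8).

Finally, assume B and let $\beta<\beta'$. By (4), the open interval $(k_i(\beta'),k_i(\beta))$ has probability at most $\beta'-\beta$. Therefore $k_i$ is $\vartheta_i^{-1}$-Lipschitz, and the second part of Lemma A.1 gives (9). □

*Proof of Proposition 2.* The set $\mathcal D$ of feasible levels is closed under decreasing the coordinates within $(0,1)^l$. Its boundary in $(0,1)^l$ therefore meets each line parallel to $(1,\dots,1)$ at most once, and is a null set. Discard this boundary. Discard also every $\alpha$ for which some $\alpha_i$ is a discontinuity point of $k_i$, or an endpoint of a maximal nondegenerate interval on which $k_i$ is constant. There are only countably many such values of $\alpha_i$.

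Take a remaining $\alpha\in\mathcal D$. Let $I$ be the set of those $i$ for which $k_i$ is constant near $\alpha_i$. Choose $\alpha^+\in\mathcal D$ with $\alpha_i^+>\alpha_i$ for all $i$, and choose $\bar x\in X_F(\alpha^+)$. For $i\notin I$ we have
$$f_i(\bar x)\le k_i(\alpha_i^+)<k_i(\alpha_i).$$
By continuity of $k_i$ at $\alpha_i$, there are a box $Q\ni\alpha$ with rational vertices and a rational $\eta>0$ with two properties:

- for $i\in I$, $k_i$ is constant on $[\alpha_i'-\eta,\alpha_i''+\eta]$;
- for $i\notin I$, the inequality in S holds with some $\sigma>0$.

Replace $X$ by $\{x\in X:f_i(x)\le k_i(\alpha_i),\ i\in I\}$, which contains $\bar x$. Apply Proposition 1 to the remaining constraints, and put $p_i=0$ for $i\in I$. This shows that almost every level in $Q$ is regular for the original problem. If no constraints remain, (6) is trivial. Since there are only countably many triples $(Q,\eta,I)$, the proof is complete. □

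The next two lemmas concern the objective.

**Lemma A.2.** Let $q(t,z)$ be continuous and convex on $[0,1]\times[a,b]$, and $L$-Lipschitz in $z$. For $0<h<s<t<1-h$, the total variation on $[a,b]$ satisfies
$$\big[\operatorname{Var}\big(q(t,\cdot)-q(s,\cdot)\big)\big]^2\le\frac{2L(t-s)}h\int_a^b\big[q(t+h,z)-q(t,z)-q(s,z)+q(s-h,z)\big]\mathrm dz.$$
The integrand is nonnegative.

*Proof.* Nonnegativity follows from convexity in $t$. If $q$ is smooth, then $q_{tz}^2\le q_{tt}q_{zz}$. Integration over $[s,t]\times[a,b]$ and the Cauchy–Schwarz inequality give
$$\operatorname{Var}^2\le\Big(\iint|q_{tz}|\Big)^2\le\iint q_{zz}\iint q_{tt}\le2L(t-s)\int_a^b[q_t(t,z)-q_t(s,z)]\,\mathrm dz.$$
By convexity, $hq_t(t,z)\le q(t+h,z)-q(t,z)$ and $hq_t(s,z)\ge q(s,z)-q(s-h,z)$. This proves the smooth case.

In general, apply the smooth case to mollifications of $q$ on $[a',b']\subset(a,b)$. They converge uniformly, and total variation is lower semicontinuous. Then let $a'\downarrow a$ and $b'\uparrow b$, using continuity of $q$. □

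**Lemma A.3.** Let $K$ be compact and convex, and let $w$ range over a probability space with measure $\mathrm dw$. Let $\gamma(x,z,w)$ be bounded and measurable. Suppose that it is continuous and convex in $(x,z)\in K\times[a,b]$, and $L$-Lipschitz in $z$.

Let $P_w,P_w'$ be measures on $[a,b]$ that depend measurably on $w$ and have equal, uniformly bounded masses. Suppose that $P_w$ is at least $\vartheta>0$ times Lebesgue measure and that
$$\sup_z|P_w([a,z])-P_w'([a,z])|\le\Delta.$$
Let $x_0$ and $x_1$ minimize, respectively,
$$h_0(x)=\iint\gamma\,\mathrm dP_w\,\mathrm dw,\qquad h_1(x)=\iint\gamma\,\mathrm dP_w'\,\mathrm dw$$
on $K$. If $h_0$ is $\rho$-strongly convex, then $\|x_1-x_0\|\le5\Delta\sqrt{L/(\vartheta\rho)}$.

*Proof.* Suppose that $r=\|x_1-x_0\|>0$. Put
$$x_t=x_0+t(x_1-x_0),\qquad q_w(t,z)=\gamma(x_t,z,w),\qquad u(t)=h_0(x_t)-h_0(x_0).$$
The function $u$ is continuous, convex and nondecreasing on $[0,1]$. By (3), $u(t)\ge\rho r^2t^2/2$. The function $h_1(x_t)$ is nonincreasing, being convex with a minimum at $t=1$.

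For $0<s<t<1$, integration by parts in $z$ therefore gives
$$u(t)-u(s)\le(h_0-h_1)(x_t)-(h_0-h_1)(x_s)\le\Delta\int\operatorname{Var}\big(q_w(t,\cdot)-q_w(s,\cdot)\big)\,\mathrm dw.$$
Apply Jensen's inequality and Lemma A.2. Since the integrand in that lemma is nonnegative, $\mathrm dz$ may be replaced by $\vartheta^{-1}\mathrm dP_w$. With $\kappa=2L\Delta^2/\vartheta$ and small $h>0$, we obtain
$$(u(t)-u(s))^2\le\kappa\,(t-s)\,\frac{u(t+h)-u(t)-u(s)+u(s-h)}h\le\kappa\,t\,\frac{u(t+h)-u(t)}h.$$
Letting $h\downarrow0$ and then $s\downarrow0$ yields
$$u(t)^2\le\kappa\,t\,u'_+(t),\qquad0<t<1.$$

In particular $\kappa>0$. The function $1/u$ is locally Lipschitz on $(0,1)$, and $(-1/u)'\ge1/(\kappa t)$ almost everywhere. Integration from $e^{-1/2}$ to $1$ gives $u(e^{-1/2})\le2\kappa$. Hence $\rho r^2/(2e)\le2\kappa$, that is, $r^2\le8eL\Delta^2/(\vartheta\rho)$. Since $8e<25$, the lemma follows. □

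*Proof of Proposition 3.* Under A.3a, replace $F$ and $G$ by the products of their marginals. This changes neither objective, so it suffices to treat A.3b. Let $U$ have density $c$ on $(0,1)^l$. With the usual generalized inverses, the vectors $(F_i^{-1}(U_i))_i$ and $(G_i^{-1}(U_i))_i$ have laws $F$ and $G$.

First project each coordinate of the second vector onto $[a_i,b_i]$, and call the resulting law $\tilde G$. Its marginals are still within $\delta_i$ of $F_i$, and it has the copula $C$. The projection changes the vector with probability at most $2\sum_i\delta_i$. Hence $H_G-H_{\tilde G}$ has Lipschitz constant at most $4L'\sum_i\delta_i$. By (3),
$$\|x_K(G)-x_K(\tilde G)\|\le\frac{4L'}\rho\sum_i\delta_i.\tag{21}$$

Next put $G^{(i)}=C(\tilde G_1,\dots,\tilde G_i,F_{i+1},\dots,F_l)$, so that $G^{(0)}=F$ and $G^{(l)}=\tilde G$. Fix $i$, and let $w=(u_j)_{j\ne i}$ carry Lebesgue measure on $(0,1)^{l-1}$. Let $\gamma(x,z,w)$ be the value of $g(x,\cdot)$ at the vector whose $j$th coordinate is $\tilde G_j^{-1}(u_j)$ for $j<i$, is $z$ for $j=i$, and is $F_j^{-1}(u_j)$ for $j>i$. Define
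$$P_w([a_i,z])=\int_0^{F_i(z)}c(u)\,\mathrm du_i,\qquad P'_w([a_i,z])=\int_0^{\tilde G_i(z)}c(u)\,\mathrm du_i.$$
In the notation of Lemma A.3 we have $h_0=H_{G^{(i-1)}}$ and $h_1=H_{G^{(i)}}$. The masses of $P_w$ and $P'_w$ agree, and we may take $\Delta=c_1\delta_i$.

If B holds and $c_0>0$, Lemma A.3 applies with $\vartheta=c_0\vartheta_i$. Summing over $i$ and adding (21) proves (11).

To prove (10), we may assume $\delta_i>0$. Add to both $P_w$ and $P_w'$ the uniform measure of mass $\epsilon>0$ on $[a_i,b_i]$. This adds to each objective a convex $\epsilon L'$-Lipschitz function. By (3), each minimizer moves by at most $\epsilon L'/\rho$. Lemma A.3 now applies with $\vartheta=\epsilon/(b_i-a_i)$, and so
$$\|x_K(G^{(i)})-x_K(G^{(i-1)})\|\le\frac{2\epsilon L'}\rho+5c_1\delta_i\sqrt{\frac{L_i(b_i-a_i)}{\epsilon\rho}}.$$
Choose $\epsilon^3=\rho L_i(b_i-a_i)(c_1\delta_i/L')^2$. Summing over $i$ and adding (21) gives (10). □

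The last lemma uses a classical argument for lacunary series; compare [4].

**Lemma A.4.** There are no $u_0,y_0$ and $\theta>1/2$ such that
$$\chi_u(u_0,y)-\chi_u(u_0,y_0)=O(|y-y_0|^\theta)\quad\text{as }y\to y_0.$$

*Proof.* We have
$$\chi_u(u_0,y)=\sum_jA_j\cos(2^jy),\qquad A_j=j^{-2}2^{-j/2}\cos(2^{j/2}u_0).$$
This function of $y$ is bounded, so a local Hölder bound at $y_0$ would hold for all $y$ with a larger constant. Choose a Schwartz function $\omega$ such that $\int\omega(s)e^{\mathrm its}\,\mathrm ds$ equals $1$ at $t=1$ and vanishes outside $(\frac12,2)$. Then
$$\int\omega(s)\big[\chi_u(u_0,y_0+2^{-j}s)-\chi_u(u_0,y_0)\big]\mathrm ds=\tfrac12A_je^{\mathrm i2^jy_0}.$$
The Hölder bound would give $A_j=O(2^{-\theta j})$, and hence $\cos(2^{j/2}u_0)\to0$. This contradicts the identity $\cos(2^{(j+2)/2}u_0)=2\cos^2(2^{j/2}u_0)-1$. □
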